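# Pricing Convex Valuation Classes with I.I.D. Contexts against a Strategic Buyer of Unknown Patience

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising exchanges repeatedly sell differentiated goods to the same buyer, who may act strategically to influence future prices. We study the posted-price model of Amin, Rostamizadeh and Syed. Contexts are i.i.d., the value of a good is a fixed function of its context, and the seller commits to an algorithm for $T$ rounds. The buyer knows the context distribution and maximizes expected surplus with discount factor $\gamma$. Let $\tau=1/(1-\gamma)\le T$. For every convex class $\mathcal F$ of valuations bounded by 1, we give an algorithm that knows neither $\gamma$ nor the distribution and has regret

$$\tilde O\Big(\tau+\inf_{\epsilon>0}\big\{\mathrm{fat}_{\mathcal F}(\epsilon)+\epsilon T/\tau\big\}\Big),$$

where $\mathrm{fat}_{\mathcal F}$ is the fat-shattering dimension. This is optimal up to logarithmic factors whenever $\mathcal F$ has at least two members and contains a function with a positive lower bound. For linear valuations with weights and contexts in the unit ball of $\mathbb R^d$, the minimax regret is $\tilde\Theta(\tau+\min\{d,(T/\tau)^{2/3}\})$. Thus, in high dimension, a moderately patient strategic buyer costs the seller polynomially less than a truthful one. The dimension-free upper bound is attained efficiently for any bounded kernel.

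## 1 Introduction

Targeted advertising produces many auctions with only one serious bidder. The reserve price in such an auction acts as a posted price, and the seller would like to learn it as a function of the features of the impression. The bidder, who returns many times, may turn down profitable offers in order to lower later prices.

Amin, Rostamizadeh and Syed [1] formalized this problem for linear and kernel valuations with i.i.d. contexts. Their LEAP algorithm has regret $\tilde O(T^{2/3}\sqrt\tau)$, where $\tau=1/(1-\gamma)$ is the buyer's *patience*. The constant depends on the strong convexity of the squared loss, which degrades with the dimension. This leaves open how much strategic behavior really costs, and how that cost depends on the class of valuations.

We answer both questions up to logarithmic factors, for i.i.d. contexts and a buyer who optimizes under the true context distribution. Let

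$$\Phi(n)=\inf_{\epsilon>0}\{\mathrm{fat}_{\mathcal F}(\epsilon)+\epsilon n\}.$$

For every convex class bounded by 1, one algorithm has regret $\tilde O(\tau+\Phi(T/\tau))$ simultaneously for all discount factors (Theorem 1). If $\tau\le T$ and the class has two members and contains a function with a positive lower bound, no algorithm does substantially better, even when told $\gamma$ and the distribution (Theorem 2). For these classes, up to logarithmic factors,

$$\text{strategic regret over }T\text{ rounds}\ \asymp\ \tau+\text{truthful regret over }T/\tau\text{ rounds}.$$

So patience has an additive cost, but it also shortens the horizon of the learning problem. Consider linear valuations in unbounded dimension with $\tau=T^{2/5}$. The minimax regret is $\tilde\Theta(T^{2/5})$, whereas it is $\tilde\Theta(T^{2/3})$ against a truthful buyer. The bound for LEAP is $T^{13/15}$, even before accounting for strong convexity.

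The algorithm rests on three ideas.

- Posted prices can imitate a subscription. The subscription divides the buyer's surplus by roughly $\tau$ while keeping his rejections informative and cheap, so the seller continues to learn as she collects the fee.
- The right fee, and $\tau$ itself, can be read from the buyer's choices among a few specially designed offers.
- Every convex class can be learned in polylogarithmically many batches, with a number of rejections nearly linear in its fat-shattering dimension.

## 2 Related Work

Kleinberg and Leighton [2] studied repeated posted prices with a truthful buyer. Amin et al. [3] introduced the discounting buyer and proved an $\Omega(\tau)$ lower bound. For a single fixed value, Drutsa [4] and Haghtalab et al. [5] obtain posted-price bounds nearly linear in $\tau$, and Zuo [6] obtains $O(\tau)$ with menus. We use the device, common in this literature, of delaying the use of an answer so that lying does not pay.

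For linear valuations and adversarial contexts, Liu et al. [7] obtain regret $O(d\log\log T+d\log d)$ against a truthful buyer. Zhiyanov and Drutsa [8] obtain $O(\log^2T)$ against a strategic buyer, for fixed $d$ and $\gamma$. In that regime their logarithmic factors are better than ours. Drutsa [9] obtains $\Theta(T^{d/(d+1)})$ for Lipschitz valuations and fixed $\gamma$. None of these guarantees improves as the buyer becomes more patient.

It is well known in mechanism design that a forward-looking buyer can be charged for future surplus. Our tariff is a form of Oi's two-part tariff [10], and is related to the mechanisms of Ashlagi et al. [11] and Mirrokni et al. [12]. Agrawal et al. [13] extract nearly all the surplus of a buyer with lookahead when the mean value is known. Deng et al. [14] combine dynamic mechanisms with contextual learning. Our contribution is to determine how this ability changes the minimax rate of learning when the valuation, the distribution and the discount factor are all unknown.

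Lemma 6 is a finite version of the random-sign argument behind Nikishin's factorization theorem [15]. Its leave-one-out use and the repeated halving in Lemma 7 are modeled on Cohen et al. [16].

## 3 Preliminaries

The seller knows a class $\mathcal F$ of functions from a context space $\mathcal X$ to $[-1,1]$. An *instance* consists of a valuation $v\in\mathcal F$ and a distribution $\mathcal D$ under which $v(x)\ge0$ almost surely. In round $t=1,\dots,T$:

1. Both parties observe an independent context $x_t\sim\mathcal D$. We write $v_t=v(x_t)$.
2. The seller posts a price $p_t\ge0$, which may exceed 1.
3. The buyer accepts ($a_t=1$) or rejects ($a_t=0$).

The seller commits to her algorithm in advance, and her regret is

$$R(T)=E\Big[\sum_{t=1}^T(v_t-a_tp_t)\Big].$$

The buyer knows the algorithm, $v$ and $\mathcal D$, but not future contexts. He has a discount factor $\gamma\in[0,1)$ and is *surplus-maximizing*: almost surely, in each round, his strategy maximizes the conditional expectation of

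$$G_t=\sum_{u=t}^T\gamma^{u-t}a_u(v_u-p_u).$$

For $\gamma>0$ this is equivalent to maximizing $E[G_1]$. The case $\gamma=0$ is the truthful buyer. Ties may be broken arbitrarily.

Points $z_1,\dots,z_k$ are *$\epsilon$-shattered* if there are numbers $r_i$ such that, for every $\sigma\in\{\pm1\}^k$, some $f\in\mathcal F$ satisfies $\sigma_i(f(z_i)-r_i)\ge\epsilon$ for all $i$. The supremum of such $k$ is $\mathrm{fat}_{\mathcal F}(\epsilon)$. Note that $\Phi(n)\le n$.

We make the customary measurability assumptions on suprema and selections. Unless stated otherwise, $\tilde O$ hides an absolute constant times an absolute power of $\log T$.

## 4 The LEASE Algorithm

We first describe the components of LEASE (Learn, Elicit And Subscribe), and then combine them. Assume $T\ge8$, $\tau\le T$ and $\mu:=E[v(x)]\ge1/T$, since otherwise $R(T)=O(\tau)$ trivially. Define

$$L=\lceil3\log_2T\rceil,\qquad\zeta=T^{-2},\qquad\ell=\lceil\tau L\rceil,$$

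$$\kappa(\Delta)=1+\mathrm{fat}_{\mathcal F}(\Delta/16),\qquad H(\Delta)=C_0L^2\kappa(\Delta),$$

where $C_0$ is the absolute constant of Lemma 12 in the appendix. The algorithm does not know $\ell$. It uses an estimate $\hat\ell$, which we call *accurate* if $\ell\le\hat\ell\le128L\tau$.

We charge regret 1 to each of the last $\ell$ rounds, and all claims about the buyer concern rounds $t\le T-\ell$. A claim about a subroutine holds *with high probability* if, given the history at its start, the probability that it finishes by round $T-\ell$ and violates the claim is $\tilde O(T^{-3})$. In particular, we may assume that every sample it collects has size at most $T$. The regret bounds below remain valid when a subroutine is cut short.

A *scheme* is an infinite-horizon pricing algorithm with nonnegative prices. Its *value* is the buyer's optimal expected discounted surplus against it.

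**Lemma 1.** *Suppose that the $\ell$ rounds after round $t$ are priced by a scheme of value $W_1$ if the buyer accepts, and by one of value $W_0$ if he rejects. Then he accepts if $v_t-p_t+\gamma(W_1-W_0)>\zeta$, and rejects if this quantity is less than $-\zeta$.*

*Proof.* After action $a$, let $W'_a$ be the optimal surplus over the next $\ell$ rounds. Later rounds contribute at most $\gamma^\ell\tau\le Te^{-L}\le\zeta/2$, and the buyer can always reject in them. Hence both $W_a$ and the true continuation value lie in $[W'_a,W'_a+\zeta/2]$. $\square$

In particular, an answer that does not affect the next $\ell$ prices is truthful unless $|v_t-p_t|\le\zeta$.

### 4.1 Tariffs

For a *base rule* $q:\mathcal X\to[0,1]$, let

$$S(q)=E[(v-q)_+],\qquad\beta(q)=\Pr[q>0\text{ and }v\le q+\zeta].$$

Note that $\Pr[v<q]\le\beta(q)$. The *plain tariff* posts $q(x_t)$. When answers are truthful up to $\zeta$, its expected regret per round is at most

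$$S(q)+\beta(q)+\zeta.\tag{1}$$

The *tariff $(q,c,\eta)$* adds a fee $c$. It keeps a counter $k$ of consecutive rejections, which starts at 0 and is reset by each purchase. While $k<2L$, it posts

$$p_t=q(x_t)+c+k(c+\eta).$$

Once $k=2L$, it posts the prohibitive price 2 for the rest of its run. A rejection therefore postpones the fee without cancelling it. Let $W_c$ be the value of this scheme.

Call $(q,s,\eta)$ *admissible* if $S(q)\le s$, $\beta(q)\le1/8$ and $1/T\le\eta\le s\le1$. Put $A=16Ls^2/\eta$.

**Lemma 2.** *Let $(q,s,\eta)$ be admissible and $c\in[0,s]$.*

*(a) If $\gamma W_c\le3A$, then $S(q)-c\le4A/\tau+2\beta(q)$.*

*(b) Suppose $\gamma W_c\ge A$, and consider a round of the tariff that is followed by at least $\ell$ more. The buyer accepts if $k<2L$ and $v_t\ge q(x_t)$. He rejects if $k<L$ and $v_t<q(x_t)-2\eta$.*

The proof is in Appendix A.2. The seller thus wants a fee at which the tariff is worth about $2A$ to the buyer. She finds one by offering the tariff for sale.

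**Fee$(q,s,\eta)$.** A *test* of a fee $c$ consists of $24L$ trials. Each trial posts $q(x_t)+2A$ for one round. The next $\hat\ell$ rounds use the tariff $(q,c,\eta)$ if the buyer accepted, and the price 2 otherwise. The fee *passes* if more than half of the trials are accepted.

1. Test $c=0$. If it fails, return the plain tariff.
2. Otherwise bisect $[0,s]$ a total of $L$ times. Keep the upper half when the midpoint passes, and the lower half when it fails.
3. Return the tariff whose fee is the final left endpoint.

**Lemma 3.** *Let $(q,s,\eta)$ be admissible and $\hat\ell$ accurate. Then* Fee *lasts $\tilde O(\tau)$ rounds. With high probability it returns a tariff with the following properties, whenever that tariff is run for $m$ rounds.*

*(a) The expected regret is at most $m(4A/\tau+3\beta(q))+O(\ell)$.*

*(b) With high probability, in each of the first $m-\ell$ rounds, rejection implies $v_t\le q(x_t)+\zeta$ and acceptance implies $v_t\ge q(x_t)-2\eta$.*

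The proof is in Appendix A.3. When $s=\tilde O(\eta)$, part (a) improves the bound $s$ on the first term of (1) to $\tilde O(s/\tau)$.

### 4.2 Measuring patience

LEASE runs in epochs indexed by $M=8,16,32,\dots$, and always holds an *old tariff* from the previous epoch. Each epoch begins by letting the buyer choose between two schedules of length $5u$. The *early* schedule has $u$ rounds at price 0 followed by $4u$ rounds at price 2. The *late* schedule has $u$ rounds at price 2 followed by $4u$ rounds at price 0.

**Patience$(M)$.** For $u=8,16,\dots,M$:

1. Run $12L$ trials that post price 0 for one round, followed by the late schedule after a rejection and the early one after an acceptance.
2. Run $12L$ trials that post price $3\zeta$ for one round, followed by the late schedule after an acceptance and the early one after a rejection.
3. Run the old tariff for $M$ rounds.
4. If $u=M$, or the late schedule was chosen in at most three quarters of these $24L$ trials, return $\hat\tau=u$ and $\hat\ell=16Lu$.

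**Lemma 4.** *If $M\ge\ell$, then with high probability $\tau/16<\hat\tau\le8\tau$, and hence $\hat\ell$ is accurate. This holds whatever the old tariff is.*

The proof is in Appendix A.4.

### 4.3 Estimating the valuation

Fix an accuracy $\epsilon=2^{-J}\in[1/T,1/2]$, and let $n=\lceil2^{17}LH(\epsilon)\rceil$. To obtain $n$ contexts from a set $U\subseteq\mathcal X$, the seller opens a *slot* of $4n/\epsilon$ rounds and uses the first $n$ contexts that lie in $U$. Whenever no other price is prescribed in a slot, she posts the base rule of the old tariff and ignores the answer. The slot is *short* if fewer than $n$ contexts lie in $U$.

**Probe$(U)$.** Let $V_0=\mathcal F$ and $g_0=0$. For $j=1,\dots,J$:

1. For each $r\in\{-9,\dots,9\}$, post $(g_{j-1}(x)+r2^{-j}/4)_+$ at $n$ contexts from $U$.
2. Post price 2 for $\hat\ell$ rounds.
3. Let $V_j$ consist of those $f\in V_{j-1}$ that satisfy, at each of these probes, $f(x_t)\ge0$, together with $f(x_t)\ge p_t-\zeta$ if it was accepted and $f(x_t)\le p_t+\zeta$ if it was rejected. Choose any $g_j\in V_j$.

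Write $P_U$ for $\mathcal D$ conditioned on $U$.

**Lemma 5.** *Let $\hat\ell$ be accurate. With high probability, either some slot is short, or $v\in V_J$ and, for all $j\le J$ and $f\in V_j$,*

$$P_U(|f-v|>2^{-j})\le38jH(2^{-j})/n.$$

The proof is in Appendix A.5. This bound still allows large errors on a small fraction of $U$, and the seller does not know where they lie. Convexity lets her confine them to a known set.

Given a convex class $V$, a function $g\in V$ and a multiset of $N$ contexts, we *defer* points as follows. Suppose there are $f\in V$ and $\Delta>0$ such that the set $I$ of undeferred points with $|f-g|\ge\Delta$ satisfies $\Delta|I|/N>4\epsilon$. Then defer all of $I$, and repeat. The choices are made by a fixed rule that ignores the order of the points.

**Lemma 6.** *For every $f\in V$, the sum of $|f-g|$ over the undeferred points is at most $4\epsilon N(1+\ln N)$. If every two members of $V$ differ by more than $4\epsilon$ on at most $\alpha N$ of the points, then at most $2\alpha N$ points are deferred.*

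*Proof.* At termination, the $j$th largest undeferred value of $|f-g|$ is at most $4\epsilon N/j$. Summing over $j$ gives the first claim.

Let $(f_i,I_i)$ be the successive choices, and let $\lambda_i=|I_i|/N$, so that $\sum_i\lambda_i\le1$. For independent uniform signs $\sigma_i$, both functions

$$f^\pm=g+\sum_{i:\,\sigma_i=\pm1}\lambda_i(f_i-g)$$

belong to $V$. At a point of $I_i$, flipping $\sigma_i$ changes $f^+-f^-$ by more than $8\epsilon$. Hence $|f^+-f^-|>4\epsilon$ there with probability at least $1/2$. For some choice of signs this holds at half or more of the deferred points, which gives the second claim. $\square$

A *pool* is a sample of $n$ contexts. It *defers* $x$ if $x$ is deferred in the multiset consisting of the pool and $x$.

**Locate.** Start with $U_0=\mathcal X$ and $g=0$. Perform the following steps for $i=0,\dots,J-1$, leaving the loop at once if a slot is short.

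1. Run Probe$(U_i)$ to obtain $V_J$ and $g_J$.
2. Collect $96L$ fresh pools from $U_i$.
3. Let $U_{i+1}$ consist of the $x\in U_i$ that more than half of the pools defer, with respect to $V_J$ and $g_J$. Redefine $g$ to equal $g_J$ on $U_i$.

After the loop, observe all contexts of one more slot. Return $g$ and the set $V$ of $f\in\mathcal F$ for which the average of $|f-g|$ over these contexts is at most $4\rho_0$, where $\rho_0=514L\epsilon$.

**Lemma 7.** *Let $\mathcal F$ be convex and $\hat\ell$ accurate, and put $\rho=7000L\epsilon$. With high probability,*

$$v\in V\quad\text{and}\quad E|f-g|\le\rho\ \text{ for all }f\in V.\tag{2}$$

The proof is in Appendix A.6.

### 4.4 Making rejections rare

A small average error does not suffice, because any overpricing can lose a whole sale. The next subroutine subtracts a context-dependent cushion from $g$, and at least doubles it where a rejection is predicted.

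**Cushion$(g,V,M)$.** Let $B=L\log_2M$, $s=\min\{1,10B\rho\}$ and $h_1\equiv8\rho+\epsilon$. For $j=1,\dots,B$:

1. Let $q_j=(g-h_j)_+$ and $m_j=2^{\lceil j/L\rceil}$.
2. Call Fee$(q_j,s,\epsilon)$, and run the resulting tariff for $m_j+\hat\ell$ rounds.
3. Choose $f_j\in V$ with $f_j(x_t)\le q_j(x_t)+\zeta$ at every rejection in the first $m_j$ of these rounds.
4. Set $h_{j+1}=\max\{h_j+3\epsilon,\ 2(g-f_j)+2\epsilon\}$ pointwise.

Return the last tariff.

**Lemma 8.** *Suppose that (2) holds, $\hat\ell$ is accurate and $M\le2T$. With high probability, every $(q_j,s,\epsilon)$ is admissible and $\beta(q_j)\le2LH(\epsilon)/m_j$.*

*Proof.* Since $h_{j+1}\le h_j+3\epsilon+2|g-f_j|$, we have

$$S(q_j)\le E|v-g|+E[h_j]\le10\rho+5\rho(j-1)\le10B\rho.$$

Let $\mathcal E_j=\{x:0\le v<g-h_j+\epsilon\}$. Then $\beta(q_j)\le\Pr[\mathcal E_j]\le\Pr[g-v>8\rho]\le1/8$. This proves admissibility.

By Lemma 3(b), $v$ is a feasible choice in step 3, and each of the first $m_j$ contexts with $v<q_j-2\epsilon$ is rejected. None of these $m_j$ contexts therefore satisfies both $v<q_j-2\epsilon$ and $f_j>q_j+\epsilon/2$. By Lemma 12, the set

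$$Z_j=\{x:v<q_j-2\epsilon,\ f_j>q_j+\epsilon\}$$

has probability at most $H(\epsilon)/m_j$.

Let $j>L$ and $x\in\mathcal E_j$. For each $i<j$ we have $0\le v(x)<g(x)-h_i(x)-2\epsilon$. Hence $q_i(x)=g(x)-h_i(x)$ and $v(x)<q_i(x)-2\epsilon$. If $x\notin Z_i$, then $g(x)-f_i(x)\ge h_i(x)-\epsilon$, and so $h_{i+1}(x)\ge2h_i(x)$.

If $x$ avoided all of $Z_{j-L},\dots,Z_{j-1}$, we would get $h_j(x)\ge2^L\epsilon>2$, contradicting $x\in\mathcal E_j$. Thus

$$\beta(q_j)\le\sum_{i=j-L}^{j-1}H(\epsilon)/m_i\le2LH(\epsilon)/m_j.$$

For $j\le L$ the bound is trivial, since $m_j=2$. $\square$

### 4.5 Regret analysis

**LEASE.** The old tariff is initially the plain tariff with base rule 0. For $M=8,16,32,\dots$, until round $T$:

1. Run Patience$(M)$ to obtain $\hat\tau$ and $\hat\ell$.
2. Let $\epsilon$ be the smallest element of $\{1/2,1/4,\dots\}$ with $\kappa(\epsilon)\le\epsilon M/\hat\tau$.
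3. If such an element exists, run Locate and then Cushion$(g,V,M)$. Otherwise set $\epsilon=1$ and run Fee$(0,1,1)$.
4. Replace the old tariff by the returned tariff.

If a function must ever be chosen from an empty set, the epoch ends and the old tariff is kept.

**Theorem 1.** *Let $\mathcal F$ be a convex class of functions into $[-1,1]$. LEASE depends only on $\mathcal F$ and $T$. For every instance, every $\gamma\in[0,1)$ and every surplus-maximizing buyer, its regret is*

$$R(T)=\tilde O\big(\tau+\Phi(T/\tau)\big).$$

*Proof.* Write $\Psi=1+\Phi(T/\tau)$. A completed epoch lasts at least $M$ rounds, so every epoch that starts has $M\le2T$, and there are at most $L$ of them. Step 2 then ensures $\epsilon\ge1/T$.

Whatever the buyer does, $\hat\tau\le M$, and each slot has length $\tilde O(\kappa(\epsilon)/\epsilon)=\tilde O(M/\hat\tau)$. Every epoch therefore lasts $\tilde O(M)$ rounds, and the epochs with $M<2\ell$ contribute regret $\tilde O(\tau)$ in total.

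The preceding lemmas apply in every epoch with $M\ge\ell$, regardless of the old tariff. The probability that any of their claims fails is $\tilde O(T^{-3})$, and the regret after a failure is at most $T$. It thus suffices to bound the conditional expected regret of each block of rounds when no failure has yet occurred.

*The choice of $\epsilon$.* In an epoch with $M\ge\ell$, minimality gives

$$1+\mathrm{fat}_{\mathcal F}(\epsilon/32)=\kappa(\epsilon/2)>\frac{\epsilon M}{2\hat\tau}\ge\frac{\epsilon M}{16\tau}.$$

This also holds when $\epsilon=1$. For $\epsilon'\le\epsilon/32$ it bounds $1+\mathrm{fat}_{\mathcal F}(\epsilon')$ from below. For $\epsilon'>\epsilon/32$ we have $\epsilon'T/\tau\ge\epsilon M/(64\tau)$. Consequently

$$\epsilon M/\tau\le64\Psi,\qquad\text{and}\qquad\kappa(\epsilon)=O(\Psi)\ \text{ if }\epsilon<1.\tag{3}$$

*The returned tariff.* Every call to Fee in such an epoch has $s=\tilde O(\epsilon)$ and $A=\tilde O(\epsilon)$. The returned base rule has $\beta(q)=\tilde O(\Psi/M)$, by Lemma 8 and (3), or because $q=0$. Lemma 3(a) and (1) now give two bounds:

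- (i) running the returned tariff for $m$ rounds costs $\tilde O(m\Psi/M+\tau)$;
- (ii) posting its base rule costs $\tilde O(\tau\Psi/M)$ per round.

The factors hidden here do not depend on earlier epochs.

*The cost of an epoch with $M\ge2\ell$.* The old tariff satisfies (i) and (ii), with $M/2$ in place of $M$.

Patience spends $\tilde O(\tau)$ rounds on trials. It also runs the old tariff at most $L$ times, each at cost $\tilde O(\Psi+\tau)$ by (i).

Locate waits for $\tilde O(\tau)$ rounds and uses $O(L^2)$ slots. A slot has at most $n=\tilde O(\Psi)$ probes and $\tilde O(M/\tau)$ other rounds, so by (ii) it costs $\tilde O(\Psi)$.

The calls to Fee last $\tilde O(\tau)$ rounds in total. By Lemmas 3 and 8 and by (3), each of the $B\le L^2$ batches of Cushion costs

$$\tilde O\big(\epsilon m_j/\tau+m_j\beta(q_j)+\tau\big)=\tilde O(\Psi+\tau).$$

Summing over at most $L$ epochs completes the proof. $\square$

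## 5 Lower Bound

The first lemma shows that no mechanism can discount pricing errors by more than a factor of order $\tau$. It uses only the buyer's freedom to walk away.

**Lemma 9.** *Let $s_t=a_t(v_t-p_t)$. For every algorithm and every surplus-maximizing buyer,*

$$E\Big[\sum_ts_t\Big]\ge\max\Big\{E[G_1],\ \frac1{2\tau}\sum_tE|s_t|\Big\}.$$

*Proof.* Let $\mathcal H_t$ be the buyer's history up to and including $a_t$, and put $G_{T+1}=0$. Rejecting forever yields zero, so $E[G_t\mid\mathcal H_t]\ge0$ and $E[G_{t+1}\mid\mathcal H_t]\ge0$. Since

$$s_t=E[G_t\mid\mathcal H_t]-\gamma E[G_{t+1}\mid\mathcal H_t],$$

we obtain $E|s_t|\le E[G_t]+E[G_{t+1}]$. Both claims now follow from $\sum_ts_t=G_1+(1-\gamma)\sum_{t\ge2}G_t$. $\square$

Regret decomposes as

$$R(T)=E\Big[\sum_ts_t\Big]+E\Big[\sum_t(1-a_t)v_t\Big].\tag{4}$$

Part (b) of the next lemma is essentially the bound of [3]. We include the usual information-rent argument for completeness.

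**Lemma 10.** *Let $\tau\le T$. Consider any randomized algorithm, which may know $\gamma$ and $\mathcal D$, and any choice of surplus-maximizing strategies.*

*(a) Suppose $k$ points are $\epsilon$-shattered by members of $\mathcal F$ that are at least $b>0$ on these points. Then some instance has*

$$R(T)\ge\min\Big\{b\Big(\frac{k}{2\log_2(T+1)}-1\Big),\ \frac{bT}{20},\ \frac{\epsilon T}{40\tau}\Big\}.$$

*(b) Suppose two members of $\mathcal F$ take values $0<b_0<b_1$ at some point. Then some instance has $R(T)\ge b_0(b_1-b_0)\tau/(2b_1)$.*

*Proof.* (a) Let $\mathcal D$ be uniform on the shattered points. Draw $\sigma\in\{\pm1\}^k$ uniformly, and let $v$ be the corresponding function. Let $Q$ be the expected number of rejections. By (4), the average regret is at least $bQ$. We may therefore assume $Q\le T/20$ and $(Q+1)\log_2(T+1)\le k/2$.

The answers can be encoded by listing the rejection times followed by an end symbol. Their entropy is thus at most $(Q+1)\log_2(T+1)\le k/2$ bits. The contexts and the seller's random bits are independent of $\sigma$. Hence, given the seller's information before any round $t$, the conditional entropies of $\sigma_1,\dots,\sigma_k$ sum to at least $k/2$.

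Guess $\sigma_i$ by comparing $r_i$ with the price she would post at the $i$th point. By Fano's inequality and concavity, the average error probability has binary entropy at least $1/2$, so it is at least $1/10$. The context $x_t$ is independent of $\sigma$ and the past, and a wrong guess at $x_t$ implies $|v_t-p_t|\ge\epsilon$. Therefore

$$\sum_tE|s_t|\ge\epsilon(T/10-Q)\ge\epsilon T/20.$$

Lemma 9 and (4) give the claim.

(b) Let $\mathcal D$ be concentrated at the point, and let $R_0,R_1$ be the two regrets. The low type rejects at most $R_0/b_0$ times in expectation and has nonnegative expected discounted surplus. The high type can imitate him, and $\sum_{t\le T}\gamma^{t-1}\ge\tau/2$. By Lemma 9,

$$R_1\ge(b_1-b_0)(\tau/2-R_0/b_0).$$

Rearranging bounds $\max\{R_0,R_1\}$ as claimed. $\square$

**Theorem 2.** *Let $\mathcal F$ be a convex class of functions into $[-1,1]$ that has at least two members and contains a function $f_0$ with $\inf f_0>0$. There is $c_{\mathcal F}>0$ such that, for $T\ge2$ and $\tau\le T$, every algorithm has an instance with*

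$$R(T)\ge c_{\mathcal F}\big(\tau+\Phi(T/\tau)/\log T\big).$$

*This holds even if the algorithm is randomized and is told $\gamma$ and $\mathcal D$, and however the buyer breaks ties.*

*Proof.* Let $b=\inf f_0$ and $\lambda=b/4$. The subclass $\mathcal F'=(1-\lambda)f_0+\lambda\mathcal F$ has values at least $b/2$ and has two members. Lemma 10(b) gives a lower bound $c'\tau$, where $c'>0$ depends only on $\mathcal F$.

Write $\Phi=\Phi(T/\tau)$, suppose $\Phi>0$, and set $\epsilon=\Phi\tau/(2T)$. The definition of $\Phi$ gives $\mathrm{fat}_{\mathcal F'}(\lambda\epsilon)=\mathrm{fat}_{\mathcal F}(\epsilon)\ge\Phi/2$. Since $\Phi\le T$, Lemma 10(a) gives the lower bound

$$\frac{b\,\Phi}{320\log_2(T+1)}-1.$$

A weighted average of the two bounds proves the theorem, because $\tau\ge1$ absorbs the subtracted constant. $\square$

Let $R^*_\gamma(T)$ denote the minimax regret. Applying Theorems 1 and 2 both at $\gamma$ and at $0$ gives the relation announced in the introduction.

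**Corollary 1.** *Under the assumptions of Theorem 2,*

$$R^*_\gamma(T)=\tilde\Theta\big(\tau+\Phi(T/\tau)\big)=\tilde\Theta\big(\tau+R^*_0(\lceil T/\tau\rceil)\big),$$

*with constants depending on $\mathcal F$.*

## 6 Extensions

### 6.1 Linear valuations

**Corollary 2.** *Let $v(x)=w\cdot x$, with $w$ and $x$ in the unit ball of a Hilbert space of dimension $1\le d\le\infty$. For $\tau\le T$, with absolute constants,*

$$R^*_\gamma(T)=\tilde\Theta\big(\tau+\min\{d,(T/\tau)^{2/3}\}\big).$$

*Proof.* Shattered points are linearly independent. If $k$ points are $\epsilon$-shattered, averaging over uniform signs also gives $\epsilon k\le E\|\sum_i\sigma_iz_i\|\le\sqrt k$. Thus $\mathrm{fat}(\epsilon)\le\min\{d,\epsilon^{-2}\}$ and $\Phi(n)\le\min\{d,2n^{2/3}\}$. Theorem 1 gives the upper bound.

Lemma 10(b), with values $1/2$ and $1$, gives $\Omega(\tau)$. For $d\ge2$, let $k=\min\{d-1,\lceil(T/\tau)^{2/3}\rceil\}$. Take orthonormal vectors $e_0,\dots,e_k$ and set

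$$z_i=\frac{e_0+e_i}{\sqrt2},\qquad w_\sigma=\frac{e_0}{\sqrt2}+\frac1{2\sqrt{2k}}\sum_{i=1}^k\sigma_ie_i.$$

Then $\|w_\sigma\|\le1$ and $w_\sigma\cdot z_i=1/2+\sigma_i/(4\sqrt k)$. Lemma 10(a), with $b=1/4$ and $\epsilon=1/(4\sqrt k)$, gives $\Omega(k/\log T)-1$. The two bounds combine as before. $\square$

### 6.2 Nonconvex classes and a kernelized algorithm

Convexity is used only in Locate, which we do not claim is computationally efficient. Under a polynomial bound on the fat-shattering dimension, a single call to Probe can replace it.

**Theorem 3.** *Let $\mathcal F$ be any class of functions into $[-1,1]$ with $\mathrm{fat}_{\mathcal F}(\epsilon)\le a\epsilon^{-p}$ for all $\epsilon>0$, where $p\ge1$. A variant of LEASE, which knows neither $\gamma$ nor $\mathcal D$, has regret*

$$\tilde O\big(\tau+(T/\tau)^{p/(p+1)}\big),$$

*with constants depending on $a$ and $p$. For the unit ball of a reproducing kernel Hilbert space with $K(x,x)\le1$, the regret is $\tilde O(\tau+(T/\tau)^{2/3})$. In that case the algorithm solves $O(\log^3T)$ convex quadratic programs, each with $O(T)$ constraints.*

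*Proof.* Use $\kappa(\Delta)=(1+16^pa)\Delta^{-p}$ throughout. This only enlarges $H$, so Lemma 12 remains valid. Replace Locate by Probe$(\mathcal X)$, and return $V=V_J$ and $g=g_J$. No slot is short. By Lemma 5, every $f\in V$ satisfies

$$\Pr[|f-v|>2^{-j}]\le(2^j\epsilon)^p\le2^j\epsilon\qquad(j\le J).$$

Since $|f-v|\le2$, integrating the tail gives

$$E|f-v|\le\epsilon+3\sum_{j=1}^J2^{-j}\Pr[|f-v|>2^{-j}]\le4L\epsilon.$$

Hence (2) holds. The inequality $\kappa(\epsilon/2)>\epsilon M/(16\tau)$ now yields (3) with $\Psi=O((T/\tau)^{p/(p+1)})$. The rest of the proof of Theorem 1 is unchanged.

For a kernel class we may take $a=1$ and $p=2$. Each of the $O(L^3)$ selections asks for a function of norm at most 1 that satisfies linear inequalities at observed contexts. It suffices to compute the solution of minimum norm. That solution lies in the span of the functions $K(x_t,\cdot)$ and is found by a convex quadratic program. $\square$

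## 7 Conclusion

For i.i.d. contexts, we have determined the minimax strategic regret up to logarithmic factors for linear valuations and for every convex class that meets the conditions of Theorem 2. Not knowing the buyer's patience costs at most logarithmic factors.

The gain over a truthful buyer relies on the seller's commitment and on the buyer optimizing under the correct distribution, since our tariffs sometimes induce purchases at a loss. It would be useful to know how much of the gain survives when the buyer's beliefs are inaccurate. The sharp logarithmic factors, and a characterization for all nonconvex classes, also remain open.

## References

[1] K. Amin, A. Rostamizadeh, and U. Syed. Repeated contextual auctions with strategic buyers. *NIPS*, 2014.

[2] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

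[3] K. Amin, A. Rostamizadeh, and U. Syed. Learning prices for repeated auctions with strategic buyers. *NIPS*, 2013.

[4] A. Drutsa. Horizon-independent optimal pricing in repeated auctions with truthful and strategic buyers. *WWW*, 2017.

[5] N. Haghtalab, T. Lykouris, S. Nietert, and A. Wei. Learning in Stackelberg games with non-myopic agents. *EC*, 2022.

[6] S. Zuo. The power of menus in dynamic pricing: Optimal regret and equivalence results. arXiv:2604.24093, 2026.

[7] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

[8] A. Zhiyanov and A. Drutsa. Bisection-based pricing for repeated contextual auctions against strategic buyer. *ICML*, 2020.

[9] A. Drutsa. Optimal non-parametric learning in repeated contextual auctions with strategic buyer. *ICML*, 2020.

[10] W. Oi. A Disneyland dilemma: Two-part tariffs for a Mickey Mouse monopoly. *Quarterly Journal of Economics*, 1971.

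[11] I. Ashlagi, C. Daskalakis, and N. Haghpanah. Sequential mechanisms with ex-post participation guarantees. *EC*, 2016.

[12] V. Mirrokni, R. Paes Leme, P. Tang, and S. Zuo. Dynamic auctions with bank accounts. *IJCAI*, 2016.

[13] S. Agrawal, C. Daskalakis, V. Mirrokni, and B. Sivan. Robust repeated auctions under heterogeneous buyer behavior. *EC*, 2018.

[14] Y. Deng, S. Lahaie, and V. Mirrokni. A robust non-clairvoyant dynamic mechanism for contextual auctions. *NeurIPS*, 2019.

[15] E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Mathematical Surveys*, 1970.

[16] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[17] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

[18] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

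[19] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

## A Appendix

### A.1 Results from Alon et al. [17] and a deviation bound

We use the following form of the covering bound of [17]; see also [18, Theorem 12.8].

**Lemma 11.** *There is an absolute constant $C$ such that, for $\alpha\in(0,1]$, the restriction of $\mathcal F$ to any $m$ points has a cover of radius $\alpha$ in the maximum norm whose size $\mathcal N$ satisfies*

$$\ln\mathcal N\le C\big(1+\mathrm{fat}_{\mathcal F}(\alpha/4)\big)\ln^2(4m/\alpha).$$

The next lemma follows by a standard offset symmetrization, as in [19]. For $\psi:\mathcal X\times\mathbb R\to[0,1]$, write

$$\psi_f(x)=\psi(x,f(x)),\qquad\psi_f^+(x)=\sup_{|u-f(x)|\le\Delta/2}\psi(x,u).$$

**Lemma 12.** *Fix $\psi$ and $\Delta\in[1/T,1]$. Let $P_m$ be the empirical distribution of $m\le2T$ independent draws from a distribution $P$. If $C_0$ is a sufficiently large absolute constant, then with probability at least $1-T^{-3}$, all $f\in\mathcal F$ satisfy*

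$$P\psi_f\le3P_m\psi_f^++H(\Delta)/m\qquad\text{and}\qquad P_m\psi_f\le3P\psi_f^++H(\Delta)/m.$$

*Proof.* Let $Y$ be either $m\sup_f(P\psi_f-3P_m\psi_f^+)$ or $m\sup_f(P_m\psi_f-3P\psi_f^+)$. In both cases, Jensen's inequality gives

$$E[e^{Y/2}]\le E\Big[\sup_f\exp\Big(\frac12\sum_{i=1}^m\big(\psi_f(x_i')-3\psi_f^+(x_i)\big)\Big)\Big]$$

for two independent samples $(x_i)$ and $(x_i')$.

Condition on the unordered pairs $\{x_i,x_i'\}$, and take a cover of radius $\Delta/4$ on these points. For a cover element $\hat f$, let $\chi(x)=\sup_{|u-\hat f(x)|\le\Delta/4}\psi(x,u)$. If $\hat f$ covers $f$, then $\psi_f\le\chi\le\psi_f^+$ on the sample.

Let $a,a'\in[0,1]$ be the values of $\chi$ on one pair. The random ordering of the pair makes $\chi(x_i')-3\chi(x_i)$ equal to $2\sigma(a'-a)-(a+a')$ for a uniform sign $\sigma$. Moreover,

$$E\big[e^{\sigma(a'-a)-(a+a')/2}\big]\le e^{(a'-a)^2/2-(a+a')/2}\le1.$$

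The orderings are independent, so $E[e^{Y/2}]$ is at most the bound on the size of the cover. By Lemma 11, the logarithm of that bound is $O(L^2\kappa(\Delta))$. Markov's inequality completes the proof. $\square$

### A.2 Proof of Lemma 2

Let $y=v(x)-q(x)$, $z=y+\eta$, $b=c+\eta\le2s$, $K=2L$ and $\nu=\eta/4$. Let $W(k)$ be the value of the tariff at counter $k$. Then $W(K)=0$. Also $W(0)=W_c\le\tau s$, because every price is at least $q(x)$.

A purchase at counter $k$ yields surplus $z-(k+1)b$. Define

$$\theta_k=(k+1)b-\gamma\big(W(0)-W(k+1)\big),\qquad\varphi(\theta)=E[\max\{z,\theta\}].$$

The function $\varphi$ is nondecreasing, and its slope on $(-\infty,\eta]$ is at most $\Pr[y<0]\le1/8$. For $k<K$, Bellman's equation reads

$$W(k)=\gamma W(0)-(k+1)b+\varphi(\theta_k).\tag{5}$$

Substituting (5) into the definition of $\theta_k$ gives

$$\theta_k=(1-\gamma)(k+1)b+\gamma\big(\varphi(\theta_{k+1})-\varphi(\theta_0)\big)\qquad(k\le K-2),\tag{6}$$

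while $\theta_{K-1}=Kb-\gamma W_c\ge-T$.

We first show that

$$\theta_0\le2\nu\quad\Longrightarrow\quad\theta_k>-\nu\ \text{ for all }k<L.\tag{7}$$

Suppose $\theta_0\le2\nu$ and $\theta_k\le-\nu$ for some $k\le K-2$. By (6), $\varphi(\theta_0)-\varphi(\theta_{k+1})\ge|\theta_k|$. The slope bound then gives $\theta_{k+1}\le\theta_0-8|\theta_k|\le2\theta_k$. Starting from $k<L$ and iterating, we would get $\theta_{K-1}\le-2^L\nu\le-T^2/4<-T$, a contradiction. This proves (7). In particular, $\theta_0>-\nu$ in all cases.

(a) By (5) with $k=0$,

$$\frac{W_c}\tau=\varphi(\theta_0)-b\ge E[\max\{y,-5\eta/4\}]-c\ge S(q)-c-2\beta(q).$$

On the other hand, $W_c=\gamma W_c+W_c/\tau\le3A+s\le4A$.

(b) From $A\le W_c\le\tau s$ we get $\tau\ge8Ks/\eta$. The first term of (6) is therefore at most $2Ks/\tau\le\nu$. Also $\theta_{K-1}\le2Ks-A\le0$. If $\theta_{k+1}\le2\nu$, then (6) gives

$$\theta_k\le\nu+\varphi(2\nu)-\varphi(-\nu)\le2\nu.$$

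By backward induction, $\theta_k\le2\nu$ for all $k<K$. By (7), $\theta_k>-\nu$ for $k<L$.

By Lemma 1, the buyer accepts if $z>\theta_k+\zeta$ and rejects if $z<\theta_k-\zeta$. We have $\zeta<\nu$. Finally, $y\ge0$ implies $z\ge4\nu$, and $y<-2\eta$ implies $z<-4\nu$. $\square$

### A.3 Proof of Lemma 3

The subroutine lasts at most $24L(L+1)(\hat\ell+1)=\tilde O(\tau)$ rounds.

Write $y_t=v_t-q(x_t)$, and call a trial *typical* if $0\le y_t\le A/2$ in its first round. By admissibility and Markov's inequality, this has probability at least $3/4$. By Hoeffding's inequality, more than half of the trials of a test are typical, except with probability $e^{-3L}$. Assume this for every test.

If $c$ passes, some typical trial was accepted, and Lemma 1 gives $\gamma W_c\ge2A-A/2-\zeta\ge A$. If $c$ fails, some typical trial was rejected, and $\gamma W_c\le2A+\zeta\le3A$.

Charge 1 to each of the last $\ell$ rounds of a run, and let $m'\le T$ be the number of remaining rounds.

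Suppose the plain tariff is returned. Lemma 2(a) gives $S(q)\le4A/\tau+2\beta(q)$. Claim (a) follows from (1), and claim (b) from Lemma 1.

Otherwise the returned fee $c$ passed, and $c+s2^{-L}$ either failed or equals $s$. In both cases

$$S(q)-c\le4A/\tau+2\beta(q)+T^{-3}.$$

Except with probability $T8^{-L}\le T^{-8}$, no $L$ consecutive contexts of the run have $y_t<0$. On that event, Lemma 2(b) shows that throughout the $m'$ rounds the counter stays below $L$, every rejection has $y_t<0$, and every acceptance has $y_t\ge-2\eta$. This proves (b).

A purchase at counter $k$ pays at least $q(x_t)+(k+1)c$, so the fees total at least $c(m'-L)$. On the same event, the regret of these rounds is at most

$$\sum_{t=1}^{m'}\big((y_t)_++\mathbf 1\{y_t<0\}\big)-c(m'-L).$$

Off the event, it exceeds this expression by at most $2m'$. Taking expectations proves (a). $\square$

### A.4 Proof of Lemma 4

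Fix $u$. Apart from selecting a schedule, the choice made in a trial affects no price until the run of the old tariff has ended. That is at least $M\ge\ell$ rounds later. Apply Lemma 1 to the two schemes that follow the algorithm until then and post price 2 afterwards. The discounted advantage of the late schedule is

$$\Lambda=\mu\Big(\sum_{j=1}^u\gamma^j\Big)\big(\gamma^u+\gamma^{2u}+\gamma^{3u}+\gamma^{4u}-1\big).$$

Suppose $u\ge\tau$. Then $\gamma^u\le1/e$, so $\Lambda\le0$. The buyer can choose the late schedule in step 1 only if $v_t\le\zeta$, and in step 2 only if $v_t\ge2\zeta$. These two events have total probability at most 1. The number of late choices is thus at most a sum of $24L$ independent indicators whose average mean is at most $1/2$.

Suppose $u\le\tau/16$. Then $\gamma^{ju}\ge1-j/16$, and since $u\ge8$,

$$\Lambda\ge\mu\cdot\frac{15u}{16}\cdot\frac{19}8\ge17\mu.$$

Recall that $\mu\ge1/T>\zeta$. The buyer therefore chooses the late schedule in step 1 whenever $v_t\le16\mu$, which has probability at least $15/16$. He always chooses it in step 2. The number of late choices is thus at least a sum of $24L$ independent indicators whose average mean is at least $31/32$.

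In either case, Hoeffding's inequality puts the fraction of late choices on the correct side of $3/4$, except with probability $e^{-2L}$. With high probability, the loop therefore continues while $u\le\tau/16$ and stops no later than the first $u\ge\tau$. That value is at most $\max\{8,2\tau\}\le8\tau$, and it is at most $M$. $\square$

### A.5 Proof of Lemma 5

The answers to probes are not used for at least $\hat\ell\ge\ell$ rounds. By Lemma 1, $v\in V_j$ for every $j$. Given that a slot is not short, its $n$ selected contexts are independent draws from $P_U$.

Fix $j$, and put $\Delta=2^{-j}$ and $\pi_r=g_{j-1}+r\Delta/4$. Note that $\zeta\le\Delta/8$. Define

$$X_r^+=\{x:v+\Delta/8<\pi_r\le v+3\Delta/8\},\qquad X_r^-=\{x:v-3\Delta/8\le\pi_r<v-\Delta/8\}.$$

Every $x$ with $|g_{j-1}(x)-v(x)|\le2\Delta$ belongs to some $X_r^+$ and to some $X_{r'}^-$ with $|r|,|r'|\le9$.

A probe with offset $r$ at a point of $X_r^+$ is rejected, so every $f\in V_j$ satisfies $f\le v+\Delta/2$ there. At a point of $X_r^-$, either $\pi_r\ge0$ and the probe is accepted, or $\pi_r<0\le f$. In both cases $f\ge v-\Delta/2$ there.

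Apply Lemma 12 to the sample for offset $r$, with the indicators of $\{x\in X_r^+,\ u>v(x)+\Delta\}$ and $\{x\in X_r^-,\ u<v(x)-\Delta\}$. The empirical terms vanish for $f\in V_j$. Summing the 38 resulting bounds gives

$$P_U(|f-v|>\Delta)\le P_U(|g_{j-1}-v|>2\Delta)+38H(\Delta)/n.$$

The first term on the right is zero for $j=1$. Since $g_{j-1}\in V_{j-1}$ for $j\ge2$ and $H(2\Delta)\le H(\Delta)$, the claim follows by induction. $\square$

### A.6 Proof of Lemma 7

If $\Pr[U_i]>\epsilon$, a Chernoff bound shows that a slot is short with probability at most $e^{-n}$. With high probability, the loop is therefore left early only when $\Pr[U_i]\le\epsilon$.

Consider a completed iteration, and write $U=U_i$. Condition on the output of Probe and on the conclusion of Lemma 5. The class $V_J$ is convex and contains $v$.

Draw $N=n+1$ points independently from $P_U$. Apply Lemma 12 with $\Delta=\epsilon$ and $\psi(x,u)=\mathbf 1\{|u-v(x)|>2\epsilon\}$. Except with probability $T^{-3}$, every $f\in V_J$ has $|f-v|>2\epsilon$ on at most a fraction

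$$3\cdot38LH(\epsilon)/n+H(\epsilon)/N\le115\cdot2^{-17}$$

of the points. Lemma 6 then applies with $\alpha=230\cdot2^{-17}$. The expected fraction of deferred points is at most $460\cdot2^{-17}+T^{-3}\le1/128$.

By exchangeability and the first claim of Lemma 6, a random pool and an independent $x\sim P_U$ satisfy

$$\Pr[x\text{ is deferred}]\le\frac1{128},\qquad E\big[|g_J(x)-v(x)|\,\mathbf 1\{x\text{ is not deferred}\}\big]\le4L\epsilon.$$

Call a pool *good* if, conditionally on it, these two quantities are at most $1/8$ and $64L\epsilon$. By Markov's inequality, a pool is good with probability at least $7/8$. By Hoeffding's inequality, at least three quarters of the $96L$ pools are good, except with probability $e^{-3L}$.

On that event, each $x\in U_{i+1}$ is deferred by at least $24L$ good pools. Likewise, each $x\in U_i\setminus U_{i+1}$ is left undeferred by at least $24L$ good pools. Summing over the good pools gives

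$$P_U(U_{i+1})\le\tfrac12,\qquad E_{P_U}\big[|g_J-v|\,\mathbf 1\{x\notin U_{i+1}\}\big]\le256L\epsilon.$$

Hence $\Pr[U_i]\le2^{-i}$, and the last set $U_i$ has probability at most $\epsilon$ whether or not the loop ends early. The final function $g$ therefore satisfies

$$E|g-v|\le256L\epsilon\sum_{i\ge0}2^{-i}+2\epsilon\le\rho_0.$$

Finally, apply Lemma 12 to the last slot, with $\Delta=\epsilon$ and $\psi(x,u)=\min\{1,|u-g(x)|/2\}$. The slot has at least $4H(\epsilon)/\epsilon$ contexts. So for every $f\in\mathcal F$, each of the true and empirical means of $|f-g|$ is at most three times the other plus $2\epsilon$. It follows that $v\in V$, and that every $f\in V$ has $E|f-g|\le12\rho_0+2\epsilon\le\rho$. $\square$
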